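# The Exact Minimax Regret of Deciding What to Observe in Two-Sample IV

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that splits a budget between data sources can approach the accuracy of an oracle that knows the best split. Gupta, Lipton and Childers (2021) proved that this gap vanishes in the limit, but gave no rate. We determine the gap for their running example, two-sample instrumental variables, in its Gaussian form with $d$ instruments and $T$ queries. For fixed $d\ge2$, the minimax regret over all adaptive policies and all estimators is
$$(1+o(1))\,\frac{(d-1)^2\log^2T}{16\,T}.$$
More generally, for all $2\le d=o(T)$, it is asymptotic to the binding energy of a softened one-dimensional Coulomb potential. It changes form at $d\asymp T^{1/3}$, beyond which it is asymptotic to $2\sqrt{d/T}$. For fixed $d$, reaching the optimum requires both repeated adaptation and deliberate bias. Every two-round policy has regret $\Omega(T^{-3/5})$, and every estimator with bias $O(1/T)$ has regret $\Omega(T^{-1/2})$.

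## 1 Introduction

Causal effects are often estimated from datasets that record different variables. In a two-sample instrumental variable (IV) study, one dataset links the instruments to the treatment, and another links them to the outcome. The best division of a budget between the two depends on the effect being estimated. Online moment selection (OMS) [1] learns this division while collecting the data. Its two policies, explore-then-commit (OMS-ETC) and explore-then-greedy (OMS-ETG), are shown in [1] to match the oracle's asymptotic mean squared error (MSE) at a fixed parameter.

*How close to the oracle can any procedure get with $T$ queries?* The limiting criterion cannot answer this. It also cannot explain why OMS-ETG beats OMS-ETC in the experiments of [1], where the authors suggest a higher-order effect.

We answer the question for the Gaussian two-sample IV model. The hard instances are effects close to zero. There the oracle almost abandons the treatment sample, but an agent with several instruments still needs that sample to learn how to combine them. This creates an excess risk of about $(d-1)/(T|\beta|)$ at effect $\beta$. Shrinkage can spread this peak over other values of $\beta$, and the best way to spread it solves an eigenvalue problem.

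We first prove that this eigenvalue is the minimax regret (Section 4). The lower bound covers arbitrary sequential policies, and a four-round policy attains it. We then show that natural restrictions cost polynomial factors (Section 5). For fixed $d\ge2$, the results are as follows.

| Class of procedures | Best worst-case regret |
|---|---|
| OMS-ETC sampling, any exploration length, any estimator | $\Omega(T^{-1/3})$ |
| Any policy, estimator with bias $O(1/T)$ | $\Theta(T^{-1/2})$ |
| Any two-round policy, any estimator | $\Omega(T^{-3/5})$ |
| Unrestricted | $(1+o(1))(d-1)^2\log^2T/(16T)$ |

## 2 Related Work

OMS was introduced in [1] and extended to semiparametric models in [2]. Both papers measure regret through the limiting distribution. Armstrong [3] shows that adaptive designs cannot beat the optimized efficiency bound to first order. His argument uses a submodel in which all actions are equally informative, and the first step of our lower bound uses the same idea. Our subject is the next term in the risk.

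Other works allocate samples to estimate products or polynomials of means under a fixed prior [4, 5]. Mareis [6] divides a budget between complete and partial IV samples using asymptotic variances. Our model is the standard summary-data model of two-sample Mendelian randomization [7]. The estimator that we shrink is the debiased inverse-variance weighted estimator of [8].

The link between second-order minimax risk, shrinkage and principal eigenvalues is due to Levit [9] and Bickel [10]. Sudijono, Dobriban and Tchetgen Tchetgen [11] recently used it to obtain an Airy constant for finite-population experiments, optimizing over non-sequential designs and estimators. We borrow this method, together with the van Trees inequality [12] and Bhattacharyya's idea of adding a second score. The squared logarithm for one-dimensional Coulomb potentials is classical [13, 14]. Our contribution is to derive the potential from sequential data collection, with matching bounds that hold as the number of instruments grows. We know of no earlier sharp regret for OMS in this model.

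## 3 Preliminaries

At each of $T$ steps, the agent queries one of two sources and receives a fresh draw:
$$X\sim\mathcal N(\alpha,I_d)\quad\text{or}\quad Y\sim\mathcal N(\beta\alpha,I_d).$$
The parameter $\theta=(\beta,\alpha)$ lies in $\Theta=\{|\beta|\le1,\ 1\le\|\alpha\|\le2\}$, and the target is $\beta$. This is OMS with moment conditions $s_{t,1}(X_t-\alpha)$ and $s_{t,2}(Y_t-\beta\alpha)$, where $s_t$ is the selection vector.

**Example 1 (IV graph).** Take the IV model of [1, Example 1] with $d$ instruments and Gaussian reduced-form errors of unit variance. Let a query return the regression coefficients from a block of $d$ units with an orthogonal instrument matrix. This gives the model above.

We write $k=d-1$, $r=\|\alpha\|$, $\omega=\alpha/r$, $\gamma=\beta\alpha$ and $z=\|\gamma\|$. The final sample counts are $n$ (source 1) and $m=T-n$ (source 2), and the sums of the observations are $S_X$ and $S_Y$.

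At selection ratio $\kappa$, the asymptotic variance of efficient GMM is $(\beta^2/\kappa_1+1/\kappa_2)/r^2$. Its infimum over $\kappa$ is the oracle variance
$$V^*(\theta)=(1+|\beta|)^2/r^2=(r+z)^2/r^4.$$

**Definition 1 (Regret).** A procedure $\pi$ consists of a policy and an estimator $\hat\beta$. The policy may be randomized and may use all past data. We set
$$R_T(\pi)=\sup_{\theta\in\Theta}\big\{T\,\mathbf E_\theta(\hat\beta-\beta)^2-V^*(\theta)\big\},\qquad R_T^*=\inf_\pi R_T(\pi).$$

This is the regret of [1], with the actual MSE in place of the limiting one and with the worst case taken over $\theta$. For $q>0$, define
$$U_q(x)=2\Big(\sqrt{x^2+q/T}-|x|\Big),\qquad \lambda(q,T)=\sup_{\|\varphi\|_2=1}\Big\{\int U_q\varphi^2-\frac4T\int\varphi'^2\Big\},$$
where $\varphi\in H^1(\mathbb R)$. With $W(y)=2(\sqrt{1+y^2}-|y|)$, rescaling gives
$$\lambda(q,T)=\frac1q\Lambda\Big(\frac{q^{3/2}}{\sqrt T}\Big),\qquad \Lambda(s)=\sup_{\|\varphi\|_2=1}\Big\{s\int W\varphi^2-4\int\varphi'^2\Big\}.$$

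Throughout, $d=o(T)$, $L=d+(\log T)^{3/2}$, and $\varepsilon>0$ is small and fixed while $T\to\infty$. The constants $C,c>0$ are absolute unless stated otherwise. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $\theta$, $d$ or $T$.

**Lemma 1 (The eigenvalue).**

(a) $\Lambda$ is positive and nondecreasing, and $\Lambda(ts)\le t^2\Lambda(s)$ for $t\ge1$.

(b) $\Lambda(s)\sim\frac14s^2\log^2(1/s)$ as $s\to0$, and $\Lambda(s)\sim2s$ as $s\to\infty$.

(c) There is a $C^1$ function $h_q$ with $2h_q'+h_q^2=T(\lambda(q,T)-U_q)$ and $h_q^2\le T\lambda(q,T)$.

(d) If $d\ge2$, then $L/T=o(\lambda(k,T))$.

All proofs are in the appendices.

## 4 Limits of Adaptive Data Collection

**Theorem 1 (Minimax regret).** For every sequence $2\le d=o(T)$,
$$R_T^*=(1+o(1))\,\lambda(d-1,T).$$
In particular,
$$R_T^*\sim\begin{cases}\dfrac{(d-1)^2\log^2(T/d^3)}{16T}&\text{if }d^3/T\to0,\\[2mm] \Lambda(s)/d&\text{if }d^3/T\to s^2\in(0,\infty),\\[1mm] 2\sqrt{d/T}&\text{if }d^3/T\to\infty.\end{cases}$$
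For $d=1$, $R_T^*=o(\log^2T/T)$.

The theorem shows that the leading term comes from the $d-1$ overidentifying restrictions.

Informally, when $r=1$ and $\beta$ is small, a debiased estimator has variance about $1/m+(\beta^2+k/T)/n$. The best choice of $n$ leaves regret $U_k(\beta)$. Adding a bias $h(\beta)/T$ changes the regret by $(2h'+h^2)/T$, and the function in Lemma 1(c) makes the total constant. When $d\gg T^{1/3}$, the peak of $U_k$ is too wide for shrinkage to lower it.

### 4.1 A Lower Bound for Every Policy

Let $n_0=\lceil4L/\varepsilon^2\rceil$ and $\alpha_0=(1+\varepsilon)e_1$. Draw $\alpha\sim\mathcal N(\alpha_0,I_d/n_0)$ and run the policy. With $\sigma=\operatorname{sgn}\beta\in\{\pm1\}$, define
$$D=S_Y-\sigma S_X,\qquad P=n_0+n+m\beta^2,\qquad \mathcal E(\beta)=\mathbf E\Big[\frac{\|D\|^2}{TP}\,\Big|\,\beta\Big].$$
The oracle allocation makes the mean of $D$ vanish. Thus $\mathcal E$ measures how far the policy is from balancing the two sums.

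**Proposition 1 (Imbalance bounds regret).** Let $p=\varphi^2$ be a density, with $\varphi$ Lipschitz and supported in $[-\varepsilon,\varepsilon]$. Suppose that $I(p)=4\int\varphi'^2\le T$. Then every procedure satisfies
$$R_T(\pi)\ge(1-C\varepsilon)\int\mathcal E\,p-(1+C\varepsilon)\frac{I(p)}T-O(L/T).$$

**Lemma 2 (Unavoidable imbalance).** For $d\ge2$, uniformly over policies and $|\beta|\le\varepsilon$,
$$\mathcal E(\beta)\ge(1-o(1))\frac k{k+2}U_{k+2}(\beta).$$

The main idea is that the noise in $D$ is exactly $\mathcal N(0,TI_d)$ under every policy. A policy can control the component of $D$ along $\alpha$, but it cannot affect the other $k$ components.

### 4.2 Online Moment Selection via Shrinkage

Let $q=k+C_1\sqrt\varepsilon\,d$ and $\Gamma(x)=d/\big(\sqrt T(d+Tx^2)\big)$. The constants $C_1$ and $K=K(\varepsilon)$ are those of Proposition 2 below.

1. Query each source $n_0$ times, obtaining means $\tilde\alpha$ and $\tilde\gamma$. Set these samples aside. From here on, $T$, $n$ and $m$ exclude them.
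2. Query source 2 for $m_1=\lfloor(1-10\varepsilon)T\|\tilde\alpha\|/(\|\tilde\alpha\|+\|\tilde\gamma\|)\rfloor$ steps. Let $G$ be the mean, and let $g=(\|G\|^2+\varepsilon d/T)^{1/2}$.
3. Query source 1 for $n_1=\lceil Tg/20\rceil$ steps. Let $\bar X$ be the mean, and let $\hat r=(\|\bar X\|^2-d/n_1)^{1/2}$.
4. Complete the samples to sizes $n=\lceil Tg/(g+\hat r)\rceil$ and $m=T-n$. Let $\hat\alpha$ and $\hat\gamma$ be their means.

Compute
$$\hat\beta_0=\frac{\hat\gamma\cdot\hat\alpha}{\|\hat\alpha\|^2-d/n},\qquad \hat\beta=\hat\beta_0+\frac{m_1}{T^2}\,h\Big(\frac{G\cdot\tilde\alpha}{\|\tilde\alpha\|}\Big),$$
where
$$h(x)=h_q(x)-6K\sqrt d\,\arctan\big(x\sqrt{T/d}\big).$$
We truncate $\hat\beta_0$ to $[-2,2]$ and the output $\hat\beta$ to $[-1,1]$. If a step cannot be carried out, we finish arbitrarily and set $\hat\beta_0=0$.

**Proposition 2 (Risk before shrinkage).** There are an absolute constant $C_1$ and a constant $K(\varepsilon)$ with the following property. Condition on a pilot with $\|\tilde\alpha-\alpha\|,\|\tilde\gamma-\gamma\|\le\varepsilon$. Then
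$$T\,\mathbf E(\hat\beta_0-\beta)^2-V^*\le\frac{1-20\varepsilon}r\,\mathbf E\,U_q(G\cdot\omega)+K\Gamma(z)+O(d/T).$$
Moreover, with $w_*=m_1(r+z)/(Tr)$,
$$\mathbf E\,\Big|\mathbf E[\hat\beta_0-\beta\mid G]-\frac{w_*}r(G-\gamma)\cdot\omega\Big|=O(\sqrt d/T).$$

The shrinkage term is designed to cancel the first two terms of the risk bound, at a uniform cost of about $\lambda(q,T)$.

## 5 Restricting the Bias or the Number of Rounds

In this section $d$ is fixed, $T$ is large, and constants may depend on $d$.

**Theorem 2 (Bias is necessary).** Let $d\ge2$ and $A\ge1$. Suppose that $\hat\beta\in[-1,1]$ and that $|\mathbf E_\theta\hat\beta-\beta|\le A/T$ whenever $|\beta|\le1/2$. Then, for any policy, $R_T(\pi)\ge c_AT^{-1/2}$ with $c_A>0$. This rate is attained for some $A$.

A *two-round policy* first takes prespecified numbers $n_1$ and $m_1$ of samples from the two sources. It then chooses $n$ as an arbitrary, possibly randomized, function of those samples. OMS-ETC is a two-round policy with $n_1=m_1$.

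**Theorem 3 (Committing is costly).** With any estimator, every two-round policy has $R_T(\pi)\ge cT^{-3/5}$. If $n_1=m_1$, then $R_T(\pi)\ge cT^{-1/3}$.

Together, Theorems 1 and 3 confirm, for worst-case regret, the suggestion in [1] that continuing to update the allocation gives higher-order gains. Neither tuning the exploration length nor changing the estimator recovers them.

## 6 Conclusion

We determined how closely an adaptive agent can match the oracle in Gaussian two-sample IV, including the leading constant, for any number $2\le d=o(T)$ of instruments. The limit is set by overidentification near a zero effect.

Our analysis assumes known noise variances and equal costs, and it does not cover general moment models. We have not determined the exact regret of OMS-ETG with the unmodified GMM estimator, or whether the exponents in Theorem 3 are sharp.

## A Omitted Proofs for Section 3

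### A.1 Proof of Lemma 1 (The eigenvalue)

Note that $W(y)\le\min(2,1/|y|)$ and that $|y|W(y)$ increases to $1$ with $|y|$.

**(a)** Monotonicity is clear. For $\varphi^2=te^{-2t|y|}$ with $t\to0$, the form defining $\Lambda(s)$ equals
$$(2+o(1))\,st\log(1/t)-4t^2.\tag{1}$$
This is positive for small $t$. For the last claim, substitute $\varphi(y)=\sqrt t\,\psi(ty)$ in the definition of $\Lambda(ts)$ and use $W(y/t)\le tW(y)$.

**(b)** Let $\ell=\log(1/s)$. Taking $t=s\ell/4$ in (1) gives the lower bound as $s\to0$.

Conversely, $\|\varphi\|_\infty^2\le\|\varphi'\|_2=:t$ whenever $\|\varphi\|_2=1$. Splitting the integral at $|y|=1/s$ bounds the form by
$$st(4+2\ell)+s^2-4t^2\le s^2(\ell+2)^2/4+s^2.$$
As $s\to\infty$, we have $\Lambda(s)\le2s$, and a test function of width $s^{-1/3}$ gives $\Lambda(s)\ge2s-Cs^{2/3}$.

**(c)** The function $U_q$ is bounded, continuous and vanishes at infinity, and $\lambda=\lambda(q,T)>0$. The supremum is therefore attained by a strictly positive $C^2$ solution of $(4/T)\varphi''+U_q\varphi=\lambda\varphi$ [15]. The function $h_q=2\varphi'/\varphi$ solves the stated equation.

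In particular, $2h_q'\le T\lambda-h_q^2$. If $h_q<-\sqrt{T\lambda}$ at some point, this inequality forces blow-up at a finite distance to the right, which is impossible. Similarly, $h_q>\sqrt{T\lambda}$ forces blow-up to the left.

**(d)** Use (a) and (b). If $d\le T^{1/6}$, then $T\lambda(k,T)\ge cd^2\log^2T\gg L$. Otherwise, $T\lambda(k,T)\ge c\min(d^2,\sqrt{dT})\gg d\sim L$. ∎

## B Omitted Proofs for Section 4

Call an event *negligible* if its probability is smaller than every power of $T$. For example, a standard normal vector in $\mathbb R^d$ has norm above $2\sqrt L$ with probability at most $e^{-L/2}$.

We may assume that estimators are bounded, since truncation to $[-1,1]$ reduces the loss. The scores and Taylor approximants below have moments polynomial in $T$. Negligible events therefore change the displayed expectations by less than any power of $T$, and we omit these contributions. We write $H=I_d-2e_1e_1^\top$.

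### B.1 Proof of Proposition 1 (Imbalance bounds regret)

Draw $\beta\sim p$ independently of $\alpha$, and let $b=|\beta|$. The event $\mathcal G=\{\|\alpha-\alpha_0\|\le\varepsilon\}$ has negligible complement. On $\mathcal G$, we have $\theta\in\Theta$ and $1\le r\le1+2\varepsilon$.

Define
$$Z=T^{-1/2}\big[(S_Y-m\beta\alpha)-\sigma(S_X-n\alpha)\big].$$
Given $\theta$, the bracket is a sum of $T$ increments, each standard normal given the past. Hence $Z\sim\mathcal N(0,I_d)$ given $\theta$, and
$$D=\sigma(mb-n)\alpha+\sqrt TZ.\tag{2}$$

Let $f$ be the joint density of $\theta$ and the history. The policy's factors in $f$ do not depend on $\theta$, so
$$\partial_\beta\log f=p'/p+\alpha\cdot(S_Y-m\beta\alpha),$$
$$\nabla_\alpha\log f=-n_0(\alpha-\alpha_0)+(S_X-n\alpha)+\beta(S_Y-m\beta\alpha).$$

**First score.** Let $\rho(\alpha)$ be a fixed smooth, bounded function of $r^2$ that equals $r^{-2}$ for $r\ge1$, and let $a=\rho\alpha$. Consider the vector field
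$$v_\beta=(1+b)^2\rho,\qquad v_\alpha=-\sigma(1+b)a.$$
Then $\Psi=\operatorname{div}(fv)/f=\Psi_1+\Psi_0$, where
$$\Psi_1=(1+b)\sqrt T\,a\cdot Z,\qquad \Psi_0=\rho\big[(1+b)^2p'/p+2\sigma(1+b)\big]-\sigma(1+b)J,$$
and $J=\operatorname{div}a-n_0\,a\cdot(\alpha-\alpha_0)$. The jump of $v_\alpha$ at $\beta=0$ is harmless, because $v_\alpha$ is differentiated only in $\alpha$.

Two Gaussian integrations by parts give
$$\mathbf EJ^2=n_0\mathbf E\|a\|^2+\mathbf E\operatorname{tr}[(\nabla a)^2]\le Cn_0.$$
Thus $\mathbf E\Psi_0^2\le(1+C\varepsilon)I(p)+O(L)$.

On $\mathcal G$, $v_\beta=V^*$ and $\mathbf E[\Psi_1^2\mid\theta]=TV^*$. Also, $\mathbf E[\Psi_1\mid\theta]=0$. Integration by parts gives $\mathbf E[(\hat\beta-\beta)\Psi]=\mathbf Ev_\beta$. Set $F=\hat\beta-\beta-\Psi/T$. Expanding its square yields
$$R_T(\pi)\ge T\,\mathbf E(\hat\beta-\beta)^2-\mathbf Ev_\beta=T\,\mathbf EF^2-\mathbf E\Psi_0^2/T.\tag{3}$$

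**Second score.** Given $\beta$ and the history, $\alpha$ is Gaussian with covariance $I_d/P$. The vector $u=HD/P$ depends only on $\beta$ and the history. For $\Psi_2=u\cdot\nabla_\alpha\log f$, we therefore have
$$\mathbf E\Psi_2^2=\mathbf E[\|D\|^2/P],\qquad \mathbf E[F\Psi_2]=\mathbf E[u\cdot\nabla_\alpha\Psi]/T.$$

On $\mathcal G$, we have $a\cdot\alpha=1$, so (2) gives $\Psi_1=(1+b)[a\cdot D-\sigma(mb-n)]$. Moreover,
$$\nabla a=(I_d-2\omega\omega^\top)/r^2,\qquad \|\nabla a-H\|\le C\varepsilon,\qquad J=(d-2)/r^2-n_0+n_0\,a\cdot\alpha_0.$$
It follows that $\|\nabla_\alpha\Psi_0\|\le C(|p'/p|+n_0)$. Using $P\ge n_0$, we obtain
$$u\cdot\nabla_\alpha\Psi\ge\frac{(1-C\varepsilon)\|D\|^2-C\|D\|(|p'/p|+n_0)}P\ge(1-C'\varepsilon)\frac{\|D\|^2}P-C'\frac{(p'/p)^2+n_0^2}{\varepsilon n_0}.$$
Since $TF^2\ge2F\Psi_2-\Psi_2^2/T$ and $n_0\ge\varepsilon^{-2}$,
$$T\,\mathbf EF^2\ge(1-C\varepsilon)\int\mathcal Ep-C\varepsilon I(p)/T-O(L/T).$$
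Substituting this into (3) completes the proof. ∎

### B.2 Proof of Lemma 2 (Unavoidable imbalance)

Fix $\theta$ with $\alpha\in\mathcal G$. Let $x_0=Tb+n_0$ and $\mu=r/(1-b)\ge1$. From $m=T-n$, we get $mb-n=(x_0-P)/(1-b)$.

Put $x=\mu x_0+\sigma\sqrt TZ\cdot\omega$ and $y^2=T\|Z_\perp\|^2$, where $Z_\perp$ is the component of $Z$ orthogonal to $\omega$. By (2) and the AM–GM inequality,
$$\frac{\|D\|^2}P=\mu\,\frac{(x-\mu P)^2+y^2}{\mu P}\ge2\mu\big(\sqrt{x^2+y^2}-x\big).$$

The law of the right side does not depend on the policy. It is convex in $x$, and $x$ is independent of $y$. By Jensen's inequality, its mean given $y$ is at least
$$\frac{2y^2}{\sqrt{x_0^2+y^2/\mu^2}+x_0}\ge\frac{2y^2}{\sqrt{x_0^2+y^2}+x_0}.$$

Now apply the identity $\mathbf E[\chi_k^2\,\psi(\chi_k^2)]=k\,\mathbf E\psi(\chi_{k+2}^2)$ to the convex function $\psi(t)=1/(\sqrt{x_0^2+Tt}+x_0)$. Jensen's inequality gives
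$$\mathbf E_\theta\frac{\|D\|^2}{TP}\ge\frac{2k}{\sqrt{x_0^2+(k+2)T}+x_0}=\frac k{k+2}U_{k+2}\Big(b+\frac{n_0}T\Big).$$
Because $n_0=o(\sqrt{dT})$, the shift by $n_0/T$ changes this by a factor $1+o(1)$, uniformly in $b$. ∎

### B.3 Proof of Proposition 2 (Risk before shrinkage)

Choose coordinates with $\omega=e_1$. Subscripts $1$ on vectors denote first coordinates. Let $\xi=G-\gamma\sim\mathcal N(0,I_d/m_1)$, and define
$$\bar n=\frac{Tg}{g+r},\qquad w=\frac{m_1}m,\qquad \bar w=\frac{m_1(g+r)}{Tr},\qquad u=\frac{\hat\alpha}{\|\hat\alpha\|^2-d/n}-\frac\alpha{r^2}.$$

We have $m_1\ge T/3$ and $n_1\ge\sqrt{\varepsilon dT}/20\gg L$. Outside a negligible event, $|g-z|$, $|\hat r-r|$ and $\|\hat\alpha-\alpha\|$ are therefore at most $\varepsilon$. Then all steps are feasible, $cTg\le\bar n\le Tg$, and
$$w,\ \bar w,\ w_*\in[1-15\varepsilon,\,1-5\varepsilon].$$
We make all Taylor expansions on this event.

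**Step 1: the treatment sample.** Condition on $G$. Write $O_*(t)$ for a variable whose conditional moments of each fixed order $j$ are $O(t^j)$. For vectors, this must hold for every fixed unit projection.

Let $\eta$ and $\eta'$ be the standardized sums of source-1 noise in rounds 3 and 4. They are independent standard normal vectors. Put
$$t=\frac{g+r}{20},\qquad \zeta=\sqrt t\,\eta+\sqrt{1-t}\,\eta',\qquad \zeta'=-\zeta+\frac{\eta'}{2\sqrt{1-t}}.$$
Then $n_1/\bar n=t+O(1/\bar n)$.

Since $\hat r^2=r^2+2r\eta_1/\sqrt{n_1}+(\|\eta\|^2-d)/n_1$, we have
$$\nu:=\frac n{\bar n}-1=-\frac{\eta_1}{(g+r)\sqrt{t\bar n}}+O_*(\sqrt d/\bar n),\qquad w-\bar w=\bar w\frac gr\nu+O_*(1/T).$$

Let $\Delta=\hat\alpha-\alpha=(\sqrt{n_1}\eta+\sqrt{n-n_1}\eta')/n$ and $\chi=\|\Delta\|^2-d/n$. Expanding in $\nu$ gives
$$\Delta=\frac{\zeta+\nu\zeta'}{\sqrt{\bar n}}+O_*(\bar n^{-3/2}),\qquad \chi=\frac{\|\zeta\|^2-d}{\bar n}+O_*(\sqrt d\,\bar n^{-3/2}).$$
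The second expansion holds because $n\chi$ is a linear combination of $\|\eta\|^2-d$, $\|\eta'\|^2-d$ and $\eta\cdot\eta'$. Each of these is $O_*(\sqrt d)$, and the coefficients are constant up to $O_*(\bar n^{-1/2})$.

The exact identity $u=(H\Delta-\chi e_1/r)/(r^2+2r\Delta_1+\chi)$ now gives
$$u=\frac{H\zeta}{r^2\sqrt{\bar n}}+\frac Q{\bar n}+O_*(\sqrt d\,\bar n^{-3/2}),$$
$$Q=-\frac{\eta_1H\zeta'}{r^2(g+r)\sqrt t}-\frac{(\|\zeta\|^2-d)e_1+2\zeta_1H\zeta}{r^3}.$$
Here $Q=O_*(\sqrt d)$ is even in $(\eta,\eta')$, so it is uncorrelated with $\zeta$. Its mean is $[2/r^3-1/(r^2(g+r))]e_1$.

These expansions give the following conditional moments, for any fixed vector $v$:
$$\|\mathbf Eu\|\le C/\bar n,\qquad \mathbf E(v\cdot u)^2=\|v\|^2\Big(\frac1{r^4\bar n}+O(d/\bar n^2)\Big),\tag{4}$$
$$w-\bar w=O_*(\sqrt{\bar n}/T),\qquad \mathbf E(w-\bar w)=O(\sqrt d/T),\tag{5}$$
$$\mathbf E[wu]=\frac{B(g)}{Tg}e_1+O(\sqrt d\,\bar n^{-3/2}),\qquad B(g)=\frac{\bar w(3g+r)}{r^3}>0.\tag{6}$$

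**Step 2: the risk.** We now also average over $G$. Let $g_0=(z^2+d/T)^{1/2}$ and $\bar\gamma=\gamma+\bar w\xi$. We have $|g-z|\le\|\xi\|+\sqrt{\varepsilon d/T}$ and $g\ge\sqrt{\varepsilon d/T}$. Hence, in each fixed $L^j$ norm,
$$\|g-z\|_j\le C_j\sqrt{d/T},\qquad \|1/g\|_j\le\frac{C_j}{\sqrt\varepsilon\,g_0},\qquad \big\|\,\|\bar\gamma\|/g\,\big\|_j=O(1).\tag{7}$$

Let $\xi'$ be the standardized source-2 noise in round 4. It is independent of the other variables, and
$$\hat\beta_0-\beta=\frac{w\xi_1}r+\bar\gamma\cdot u+(w-\bar w)\,\xi\cdot u+\sqrt{\frac{w(1-w)}{m_1}}\;\xi'\cdot\Big(\frac\alpha{r^2}+u\Big).\tag{8}$$
Take the mean given $G$. Equations (4), (5) and (7), together with $|\bar w-w_*|\le|g-z|$, prove the second claim of the proposition.

The last term of (8) is orthogonal to the others. The third has $L^2$ norm $O(\sqrt d\,T^{-3/2})$, while the first two have norm $O(T^{-1/2})$. Dropping the third thus changes the scaled risk by $O(d/T)$. Three contributions remain. To state them, let
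$$\mathcal R=C\sqrt\varepsilon\frac d{Tg_0}+O\big(\Gamma(z)+d/T\big),$$
where the constants may change from line to line. By (7), $\partial_1^2g=(\|\xi_\perp\|^2+\varepsilon d/T)/g^3\ge0$ satisfies
$$T^{-1}\mathbf E\,\partial_1^2g=O\big(d/(T^2g_0^3)\big)=O(\Gamma(z)).\tag{9}$$

*The first and last terms.* Since $1-w\le15\varepsilon$, equations (4), (5) and (7) bound their contribution by
$$\frac T{m_1r^2}\,\mathbf E\big[\bar w+\bar w^2(m_1\xi_1^2-1)\big]+\mathcal R.$$
Stein's identity gives
$$\mathbf E[\bar w^2(m_1\xi_1^2-1)]=\mathbf E[\partial_1^2(\bar w^2)]/m_1\le C(1+\mathbf E\,\partial_1^2g)/T.$$
By (9), the contribution is at most $\mathbf E(r+g)/r^3+\mathcal R$.

*The second term.* By (4), it contributes $\mathbf E[\|\bar\gamma\|^2(g+r)/(gr^4)]+O(d/T)$. Convexity of the squared norm gives
$$\|\bar\gamma\|^2\le g^2+(1-\bar w)\big[(z-g)^2+2g(z-g)\big].$$
By (7) and $1-\bar w\le15\varepsilon$, the part involving $(z-g)^2$ is absorbed in $\mathcal R$.

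For the last part, let $\psi(g)=(1-\bar w)(g+r)$. This function is Lipschitz on bounded sets, and $\psi(z)\ge0$. Since $\mathbf Eg\ge z$,
$$\mathbf E[\psi(g)(z-g)]\le C\,\mathbf E(z-g)^2=O(d/T).$$
The contribution is therefore at most $\mathbf E[g(g+r)]/r^4+\mathcal R$.

*The cross term.* By (6) and (7), it equals
$$\frac2r\,\mathbf E\big[\xi_1\bar\gamma_1B(g)/g\big]+O\big(\sqrt d/(T\sqrt{g_0})\big).$$
The remainder is absorbed in $\mathcal R$ by AM–GM. Write $\bar\gamma_1=G_1-(1-\bar w)\xi_1$. The second piece contributes a nonpositive amount. For the first, $G_1/g=\partial_1g$, and Stein's identity gives
$$\mathbf E[\xi_1B(g)\,\partial_1g]\le C(1+\mathbf E\,\partial_1^2g)/T.$$
So the cross term is at most $\mathcal R$.

The main terms sum to $\mathbf E(r+g)^2/r^4$, and $\mathbf Eg^2-z^2=O(d/T)$. Therefore
$$T\,\mathbf E(\hat\beta_0-\beta)^2-V^*\le2(\mathbf Eg-z)/r^3+\mathcal R.\tag{10}$$

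**Step 3: the potential.** If $z>\varepsilon$, then $2(\mathbf Eg-z)\le(\mathbf Eg^2-z^2)/z$, and the right side of (10) is $O(d/T)$.

If $z\le\varepsilon$, then $T/m_1\le1+C\varepsilon$. Jensen's inequality over $\xi_\perp$ gives, with $q_0=k+C\varepsilon d$,
$$2(\mathbf Eg-z)\le\mathbf EU_{q_0}(G_1)+2(\mathbf E|G_1|-z).$$
The last term is at most $CT^{-1/2}e^{-m_1z^2/2}\le C'\Gamma(z)$.

Let $y(x)=d/\big(T\sqrt{x^2+d/T}\big)$. For $q\le2d$, we have $U_q\le4y$ and $d\,\partial_qU_q\ge y/\sqrt2$. Hence, for small $\varepsilon$,
$$(1-20\varepsilon)U_q-U_{q_0}\ge\tfrac12C_1\sqrt\varepsilon\,y.$$
Jensen's inequality gives $\mathbf Ey(G_1)\ge d/(2Tg_0)$. Since $1\le r\le2$, a large enough $C_1$ absorbs the first term of $\mathcal R$. This proves the first claim. ∎

### B.4 Proof of Theorem 1 (Minimax regret)

**Upper bound.** The pilot is accurate to within $\varepsilon$ outside a negligible event. By Lemma 1(a), removing its $2n_0$ queries from the budget costs an additive $O(L/T)$ and a factor $1+o(1)$ in $\lambda$. Condition on an accurate pilot, and put
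$$\tilde\omega=\frac{\tilde\alpha}{\|\tilde\alpha\|},\qquad S=G\cdot\tilde\omega,\qquad \mu=\frac{w_*\,(\omega\cdot\tilde\omega)}r\in\Big[\frac{1-20\varepsilon}r,\,1\Big],\qquad \lambda_q=\lambda(q,T).$$

By the second claim of Proposition 2 and Stein's identity, shrinkage increases the scaled risk by at most
$$T^{-1}\mathbf E\big[2\mu h'(S)+h(S)^2\big]+O\big(\sqrt d\,\|h\|_\infty/T\big).$$
Lemma 1(c) gives
$$2\mu h_q'+h_q^2=\mu T(\lambda_q-U_q)+(1-\mu)h_q^2\le T\lambda_q-\mu TU_q.$$
The arctangent part of $h$ is $O(\sqrt d)$ and has derivative $-6KT\Gamma$. The increase is thus at most
$$\lambda_q-\mu\,\mathbf EU_q(S)-12\mu K\,\mathbf E\Gamma(S)+O\big(\sqrt{d\lambda_q/T}+d/T\big).$$

The normal variables $S$ and $G\cdot\omega$ have the same variance, and the mean of $S$ is closer to zero. Since $U_q$ is even and decreasing in $|x|$, we have $\mathbf EU_q(S)\ge\mathbf EU_q(G\cdot\omega)$. Jensen's inequality gives $\mathbf E\Gamma(S)\ge\Gamma(z)/4$, and $\mu\ge1/3$. Adding the bound of Proposition 2, we obtain
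$$R_T^*\le(1+o(1))\lambda_q+O\big(\sqrt{d\lambda_q/T}+L/T\big).$$

For $d\ge2$, Lemma 1(a) gives $\lambda_q\le(1+2C_1\sqrt\varepsilon)^2\lambda(k,T)$, and Lemma 1(d) removes the error term. For $d=1$, $\lambda_q\sim C_1^2\varepsilon\log^2T/(16T)$. In both cases, let $\varepsilon\to0$.

**Lower bound.** Let $d\ge2$, $k'=k+2$ and $s=k^{3/2}/\sqrt T$. Define
$$\mathcal Q(\varphi)=(1-C\varepsilon)\frac k{k'}\int U_{k'}\varphi^2-\frac4T\int\varphi'^2.$$
Proposition 1 and Lemma 2 give $R_T^*\ge\mathcal Q(\varphi)-O(L/T)$ for every Lipschitz, unit-norm $\varphi$ supported in $[-\varepsilon,\varepsilon]$ with $\mathcal Q(\varphi)>0$. The last condition implies $I(\varphi^2)\le T$.

By rescaling and Lemma 1(a), the unrestricted maximum of $\mathcal Q$ is at least
$$(1-C\varepsilon)^2\,\Lambda\big(s\sqrt{k'/k}\big)/k'\ge(1-C\varepsilon)^2(1-o(1))\,\lambda(k,T).$$
To check the inequality, pass to subsequences. If $k\to\infty$, it follows from monotonicity of $\Lambda$. If $k$ is constant, then $s\to0$, and it follows from Lemma 1(b).

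It remains to localize the maximizer $\varphi$. Choose smooth cutoffs with $j_1^2+j_2^2=1$, where $j_1$ is supported in $[-\varepsilon,\varepsilon]$ and equals $1$ on $[-\varepsilon/2,\varepsilon/2]$. Then
$$\mathcal Q(\varphi)=\mathcal Q(j_1\varphi)+\mathcal Q(j_2\varphi)+\frac4T\int(j_1'^2+j_2'^2)\varphi^2\le\mathcal Q(j_1\varphi)+O(d/T),$$
because $U_{k'}=O(d/T)$ on the support of $j_2$. By Lemma 1(d), $\mathcal Q(j_1\varphi)>0$ for large $T$, so normalizing $j_1\varphi$ only increases $\mathcal Q$. Apply Lemma 1(d) again and let $\varepsilon\to0$.

For $d=1$, Proposition 1 with a fixed $p$ gives $R_T^*\ge-O(L/T)$. The three regimes in the theorem follow from Lemma 1(b) and the continuity of $\Lambda$. ∎

## C Omitted Proofs for Section 5

Fix $\varepsilon$ so that $C\varepsilon\le1/2$ in Proposition 1. Let $p_\tau(\beta)=\frac{15}{16\tau}(1-\beta^2/\tau^2)^2$ on $[-\tau,\tau]$. Then $I(p_\tau)=10/\tau^2$, and $p_\tau\ge1/(2\tau)$ on $[-\tau/2,\tau/2]$.

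### C.1 Proof of Theorem 2 (Bias is necessary)

Repeat Appendix B.1 with $F=\hat\beta-\beta-\Psi_1/T$. In (3), the term $-\mathbf E\Psi_0^2/T$ becomes $-2\mathbf E[(\hat\beta-\beta)\Psi_0]$. Since $\Psi_0$ depends only on $\theta$, the bias assumption bounds this term in absolute value by $2A(\mathbf E\Psi_0^2)^{1/2}/T$. The second-score argument is unchanged, except that the terms from $\Psi_0$ disappear. Hence
$$R_T(\pi)\ge\frac12\int\mathcal Ep-CA\frac{\sqrt{I(p)}}T-O(AL/T).$$

Take $p=p_\tau$ with $\tau=N/\sqrt T$ for a large constant $N$. Lemma 2 gives $\mathcal E(\beta)\ge c/(T|\beta|)$ for $T^{-1/2}\le|\beta|\le\varepsilon$. Therefore
$$R_T(\pi)\ge\frac{c\log(N/2)-CA}{N\sqrt T}-O(AL/T),$$
and it suffices to choose $N$ large in terms of $A$.

For attainability, use the policy of Section 4.2 and truncate $\hat\beta_0$ to $[-1,1]$. When $|\beta|\le1/2$, this truncation acts only on a negligible event. Proposition 2 then gives bias $O(1/T)$ for these $\beta$, and regret $O(T^{-1/2})$ over all of $\Theta$. ∎

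### C.2 Proof of Theorem 3 (Committing is costly)

Let $\delta=T^{-2/5}$ for the first claim and $\delta=T^{-1/3}$ for the second. Put $M=mb-n=Tb-n(1+b)$.

Suppose that $b\le5\delta$, $|M|\ge T\delta$, $\alpha\in\mathcal G$ and $|Z\cdot\omega|\le\delta\sqrt T/2$. Then (2) gives $\|D\|\ge|M|/2$, while $P\le n_0+2Tb+|M|\le12|M|$. Consequently,
$$\mathcal E(\beta)\ge\frac\delta{48}\big(\mathbf P(|M|\ge T\delta\mid\beta)-o(1)\big)\quad\text{for }|\beta|\le5\delta.\tag{11}$$

**Case 1: $n_1\ge2T\delta$.** Here $|M|\ge T\delta$ whenever $b\le\delta$. By (11),
$$\int_{|\beta|\le5\delta}\mathcal E\ge c\delta^2.\tag{12}$$
Apply Proposition 1 with $p=p_\tau$ and $\tau=N/(T\delta^2)$, where $N\ge10$. It gives
$$R_T(\pi)\ge\Big(\frac c{4N}-\frac{20}{N^2}\Big)T\delta^4-O(L/T).$$
For large $N$, this proves the claims, since $T\delta^4$ equals $T^{-3/5}$ or $T^{-1/3}$ respectively.

**Case 2: $\delta=T^{-1/3}$ and $n_1=m_1<2T\delta$.** Let $\beta\in[0,\delta]$. The first-round laws at $\beta$ and $\beta+4\delta$ have Kullback–Leibler divergence at most $8m_1\delta^2\,\mathbf E\|\alpha\|^2\le64$. The Bretagnolle–Huber inequality gives
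$$\mathbf P(n\ge2T\delta\mid\beta)+\mathbf P(n<2T\delta\mid\beta+4\delta)\ge e^{-64}/2.$$
Each event implies $|M|\ge T\delta$ at its own parameter. Thus (11) again gives (12), and we finish as in Case 1.

**Case 3: $\delta=T^{-2/5}$ and $n_1<2T^{3/5}$.** Take a fixed smooth prior $p=\varphi^2$ supported in $[\varepsilon/2,\varepsilon]$, and let $\kappa(\beta)=\beta/(1+\beta)$. From (2), $P\le2T$ and $|M|/T\ge|n/T-\kappa(\beta)|$, we get
$$\int\mathcal Ep\ge\tfrac14\mathbf E\big(n/T-\kappa(\beta)\big)^2-1/T.$$

The ratio $n/T$ is an estimator based on the first round alone. Integrate by parts along the field $(1,-\alpha/\beta)$, which leaves $\beta\alpha$ unchanged. If $S_X'$ is the first-round sum from source 1, the resulting score is
$$\Psi'=p'/p-\beta^{-1}\big[d-n_0\,\alpha\cdot(\alpha-\alpha_0)+\alpha\cdot(S_X'-n_1\alpha)\big].$$
It satisfies
$$\mathbf E\Psi'^2=O(n_0+n_1),\qquad \mathbf E[(n/T-\kappa(\beta))\Psi']=\mathbf E\kappa'(\beta)\ge1/4.$$
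Cauchy–Schwarz gives $\mathbf E(n/T-\kappa(\beta))^2\ge cT^{-3/5}$. Since $I(p)$ is constant, Proposition 1 completes the proof. ∎
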